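# Stake-Weighted Sampling for Equilibrium Computation in Extensive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo regret minimization solves large zero-sum extensive games from sampled plays, but its error is measured against the full range of the utilities. One rare outcome with a large payoff is enough to make the guarantee useless. We show that the range can be replaced by the amount actually at stake. In any two-player zero-sum game with perfect recall, we compute a strategy whose shortfall from the value of the game, against every opponent, is at most $\epsilon$ times the expected absolute payoff against that same opponent, plus $\delta$. With $N$ sequences and $|H|$ histories this takes $\tilde O(N/\epsilon^2)$ sampled outcomes and $\tilde O(|H|+N/\epsilon^2)$ time. The range and $1/\delta$ enter only through logarithms, and the depth does not enter at all. A deterministic variant takes time $\tilde O(|H|/\epsilon^{1+1/d})$ for any fixed $d$. For nonnegative utilities we obtain $(1\pm\epsilon)$-optimal strategies in time independent of the payoffs. The method also solves arbitrary linear programs in nonnegative variables in nearly linear time, up to a relative change of $\epsilon$ in each coefficient.

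## 1 Introduction

Extensive games describe sequential decisions made under imperfect information, and the largest of them are solved by iterative methods such as counterfactual regret minimization (CFR) [2]. Lanctot, Waugh, Zinkevich and Bowling [1] showed that the tree traversals of CFR can be replaced by samples. Their Monte Carlo CFR (MCCFR) bounds are a product of factors that measure the size of the game, the sampling scheme, the confidence, and the range $\Delta$ of the utilities. They asked which properties of a game really govern convergence, and how the sampling policy should be chosen.

Every factor but the last has since been improved. The dependence on the confidence is logarithmic [3]. With balanced exploration, additive error $\delta$ takes $\tilde O(N\Delta^2/\delta^2)$ sampled plays up to factors in the depth, where $N$ is the number of sequences [4, 5, 6]. First-order methods [7] and variance-reduced methods for matrix games [8] take time proportional to $\Delta/\delta$. Interior-point methods applied to the sequence form [9] depend on $\Delta/\delta$ only logarithmically, but no nearly linear time bound is known for them.

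The range is often the wrong scale. In no-limit poker it is the size of the stacks, although most hands are played for much less. In a pursuit game the chance of escape may be one in a million while the range is one. In linear programming the same quantity is called the *width*. Nearly linear time algorithms that avoid it are known for packing and covering programs, which include matrix games with nonnegative entries [10, 11, 12], and for mixed packing and covering programs [13]. They rely on each constraint having coefficients of one sign. The sequence form lacks this property even when all utilities are nonnegative. To our knowledge, no such algorithm was known for general extensive games, or even for matrix games with payoffs of both signs.

In this paper we remove the range, up to logarithms, for all two-player zero-sum games with perfect recall. We introduce *stake-weighted sampling*, in which every sequence keeps its regret in its own unit and doubles that unit as money passes through it. Each sequence is then sampled $\tilde O(1/\epsilon^2)$ times, however large or small its payoffs are. An opponent who pays a rake of $\epsilon$ on the money that changes hands cannot exploit the resulting strategy by more than $\delta$. This implies the usual additive guarantee at the optimal sample cost, up to logarithms, and it can be stronger by an arbitrarily large factor. We also give a deterministic variant whose dependence on $\epsilon$ is nearly $1/\epsilon$, and we extend both algorithms to linear programs with coefficients of arbitrary sign.

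## 2 Background

We consider finite two-player zero-sum extensive games with perfect recall. The histories are $H$ and the terminal histories are $Z$. The actions at an information set $I$ are $A(I)$, and $\pi_c(z)$ is the product of the chance probabilities along $z$. The utilities are $u=u_1=-u_2$.

Inequalities and absolute values of vectors and matrices are entrywise. Arithmetic on reals, exponentials, logarithms and uniform random draws have unit cost.

### 2.1 Strategies and Equilibria

A **strategy** $\sigma_i$ assigns a distribution $\sigma_i(\cdot|I)$ to each information set of player $i$. For a function $f$ on $Z$, let $f(\sigma_1,\sigma_2)$ be its expectation under that profile. The **value** of the game is $v=v_1=-v_2=\max_{\sigma_1}\min_{\sigma_2}u(\sigma_1,\sigma_2)$.

We use the sequence form [9], with one empty sequence $\varnothing$ shared by both players. A **sequence** is $\varnothing$ or a pair $Ia$ with $a\in A(I)$, where $I$ belongs to either player. Let $N\ge2$ be the number of sequences, so that $N\le|H|$. Let $s(I)$ be the last sequence of the owner of $I$ before $I$, and let $s_i(z)$ be the last sequence of player $i$ on $z$.

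The **plan** of a profile $\sigma$ is the vector defined by $x^\sigma_\varnothing=1$ and $x^\sigma_{Ia}=x^\sigma_{s(I)}\sigma(a|I)$. For a function $f$ on $Z$, define the $N\times N$ matrix

$$A^f_{jk}=\sum_{z:\ s_1(z)=j,\ s_2(z)=k}\pi_c(z)f(z),\qquad\text{so that}\qquad f(\sigma_1,\sigma_2')=(x^\sigma)^\top A^f x^{\sigma'}. \tag{1}$$

### 2.2 Stakes

**Definition 1** *A **stake function** is a function $b$ on $Z$ with $|u|\le b$. A strategy $\sigma_i$ is **$(\epsilon,\delta)$-safe** if every opposing strategy $\sigma'_{-i}$ satisfies*

$$u_i(\sigma_i,\sigma'_{-i})\ \ge\ v_i-\epsilon\, b(\sigma_i,\sigma'_{-i})-\delta. \tag{2}$$

We assume that the tree, $\pi_c$ and $b$ are known, and that $u(z)$ is learned by examining $z$. In poker, the betting determines a natural stake. When the game is given explicitly we may take $b=|u|$.

A constant $b$ turns (2) into the usual additive guarantee. With $b=|u|$, a large payoff contributes to the error only in proportion to the probability that it occurs in the match being played.

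From now on $\Delta$ denotes an upper bound on the entries of $A^b$. The chance probabilities in any one entry of (1) sum to at most 1, so $\max_z b(z)$ is always a valid choice.

## 3 Stake-Weighted Sampling

We first treat symmetric matrix games, and then reduce extensive games to them. An **instance** is a pair of $n\times n$ matrices with $S^\top=-S$, $B^\top=B$ and $|S|\le B\le1$. An **$(\epsilon,\delta)$-solution** is a probability vector $\bar x$ with

$$S\bar x\le\epsilon B\bar x+\delta\mathbf 1. \tag{3}$$

We assume $B\neq0$, since otherwise every probability vector is a solution. The algorithm knows $B$. When $B_{jk}>0$, it can draw a fresh sample $\xi\in[-1,1]$ with mean $S_{jk}/B_{jk}$.

Given $\epsilon,\delta,p\in(0,1]$, set

$$\rho=\frac\epsilon6,\qquad U=\frac3\delta,\qquad L=\ln\frac{4nU}{p},\qquad \kappa=\frac{2L}{\rho},\qquad \beta=\frac{\rho^2}{16L}. \tag{4}$$

Each row $j$ keeps a **regret** $R_j$, initially 0, and a **volume** $V_j$, initially 1. These determine its **weight** and its **chip size**,

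$$x_j=\exp(\kappa R_j/V_j),\qquad c_j=\beta\,2^{\lfloor\log_2V_j\rfloor}. \tag{5}$$

On each iteration we draw one entry $(j,k)$ with probability

$$q_{jk}=\tau\,\frac{B_{jk}\,x_k}{c_j}, \tag{6}$$

where $\tau$ is the normalizing constant. We sample $\xi$ at that entry, add $c_j(\xi-\rho)$ to $R_j$, and add $c_j$ to $V_j$. We stop when some volume reaches $U$. The output is the sum of $\tau x$ over all iterations, normalized. As in MCCFR, the sampled quantities are unbiased.

**Lemma 1** *Let $\chi_j$ indicate that row $j$ is drawn. Given the past, $\mathbf E[\chi_jc_j\xi]=\tau(Sx)_j$ and $\mathbf E[\chi_jc_j]=\tau(Bx)_j$.*

**Proof:** The two expectations are $\sum_kq_{jk}c_jS_{jk}/B_{jk}$ and $\sum_kq_{jk}c_j$. Substitute (6). ■

Every update multiplies a volume by at least $1+\beta/2$, so no row is drawn often. In particular, a row with very large payoffs cannot use up the sampling budget. The difficulty is that the rows then learn at very different and changing rates. We will show that the rake $\rho$ pays for those changes.

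Several ingredients have precedents. Grigoriadis and Khachiyan [14] used skew-symmetry to control the exponential potential of a sampling algorithm. Iterations of unequal weight appear in [15], and are combined with sampling in [10], which is the closest earlier algorithm. Regret bounds in terms of the comparator's own payoffs, and separate learning rates for separate actions, appear in [16, 17, 18]. Learning rates tied to accumulated reach appear in [5, 6].

**Side Constraints.** We enforce linear constraints on $x$ by adding their Lagrange multipliers as further rows of the symmetric game. Applied directly, (3) would leave an error proportional to the multipliers, which can be huge. We avoid this by loosening each constraint slightly in advance. The multiplier terms then have a favorable sign and can be dropped, while the constraints still hold up to a small relative error.

**Extensive Games.** The side constraints are the equations that define a plan. Relative errors in these equations compound along a path, which would cost a polynomial in the depth. We add redundant equations, based on heavy paths [19], so that errors compound only $O(\log N)$ times.

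Drawing a payoff entry now means drawing a single terminal history, as in outcome sampling [1]. By (6), the history $z$ is drawn to update player $i$ with probability proportional to

$$\frac{\pi_c(z)\;x_{s_{-i}(z)}\;b(z)}{c_{s_i(z)}}.$$

This is the weight given to $z$ by chance and the opponent, times its stake measured in the player's current chips.

**A Deterministic Variant.** Replacing the samples by their expectations gives a differential equation in which each $\ln x_j$ has total variation $\tilde O(1/\epsilon)$. We follow this equation by letting every coordinate publish a polynomial forecast of its weight, renewed on its own schedule. This resembles quantized-state integration [20].

## 4 Theoretical Analysis

Throughout, $\epsilon,p\in(0,1]$ and $0<\delta\le\Delta$. Let $\Lambda=\ln\frac{2N\Delta}{\epsilon\delta p}$. Unless stated otherwise, $\tilde O$ hides powers of $\Lambda$. Our main result is the following.

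**Theorem 1** *For any game and stake function, stake-weighted sampling returns, with probability at least $1-p$, an $(\epsilon,\delta)$-safe strategy for each player. It examines*

$$O\!\left(\frac{N\Lambda^2\log^2N}{\epsilon^2}\right)$$

*utilities and runs in time $O\big(|H|\Lambda\log N+N\Lambda^2\log^3N/\epsilon^2\big)$.*

The term $|H|$ pays for indexing the stakes. It disappears when the stakes have product structure, as they do in poker-like games.

**Theorem 2** *Suppose we are given the sequences with their parents, and a decomposition $A^b=\sum_g\phi_g\psi_g^\top$ into nonnegative vectors. Suppose each sequence lies in the support of at most $\omega\le N$ of these vectors. Suppose also that in unit time we can draw a history from any entry of (1), with probability proportional to $\pi_c(z)b(z)$, and read $u(z)$ and $b(z)$. Then the running time in Theorem 1 is $\tilde O(\omega N/\epsilon^2)$.*

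When $\epsilon$ is very small, it is better not to sample.

**Theorem 3** *For every fixed integer $d\ge1$, $(\epsilon,\delta)$-safe strategies for both players can be computed deterministically in time $\tilde O(|H|/\epsilon^{1+1/d})$.*

For utilities of one sign, even the logarithm of the range can be removed. The next theorem extends the guarantee of Koufogiannakis and Young [10] from matrix games to extensive games, with the same running time up to logarithms.

**Theorem 4** *Let $u\ge0$ be given explicitly. With probability at least $1-p$, we can compute in time $\tilde O(|H|+N/\epsilon^2)$ a profile with*

$$\min_{\sigma_2'}u(\sigma_1,\sigma_2')\ge(1-\epsilon)v,\qquad \max_{\sigma_1'}u(\sigma_1',\sigma_2)\le(1+\epsilon)v.$$

*We can also do so deterministically in time $\tilde O(|H|/\epsilon^{1+1/d})$. Here $\tilde O$ hides only powers of $\ln\frac{2N}{\epsilon p}$.*

The algorithm makes little use of the game tree, and it applies to linear programs in general.

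**Theorem 5** *Consider the program $\max\{f^\top x: Gx\le g,\ x\ge0\}$. Suppose it has $n$ rows and columns in total and $m$ nonzero coefficients, all of absolute value at most $\Delta$. Suppose it has an optimal solution $x^*$ with $\|x^*\|_1\le r$, for a known $r\ge1$. With probability at least $1-p$, we can compute in time $\tilde O(m+n/\epsilon^2)$ a vector $x\ge0$ with*

$$Gx\le g+\epsilon\,(|G|x+|g|)+\delta\mathbf 1,\qquad f^\top x+\epsilon|f|^\top x\ge f^\top x^*-\delta.$$

*We can also do so deterministically in time $\tilde O((m+n)/\epsilon^{1+1/d})$. Here $\tilde O$ hides powers of $\ln\frac{2nr\Delta}{\epsilon\delta p}$.*

Up to $\delta$, the output is feasible and attains the original optimum once each coefficient is moved by at most an $\epsilon$ fraction of itself. This is componentwise backward error in the sense of Oettli and Prager [21]. It is informative when the program is stable under such changes. It says little about a program that relies on cancellation, such as one in which a free variable has been split into two.

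For mixed packing and covering programs, this guarantee is the usual multiplicative one. Young [13] asked whether for those programs the factor $1/\epsilon^2$ can be moved from $m$ to $n$. Theorem 5 does this, up to logarithms, with no assumption on signs.

All proofs are in the appendix.

## 5 Examples

We report no experiments, and the constants in our analysis are large. The following examples show what the bounds say.

**A two-by-two game.** Let the payoff matrix be $\mathrm{diag}(1,\Delta)$, whose value is below 1. Suppose player 2 starts from the uniform strategy and outputs the average of $T$ iterates, as in MCCFR. The average puts weight at least $1/(2T)$ on the second column, so it concedes at least $\Delta/(2T)$. Coming within a factor of two of the value therefore takes $\Delta/4$ iterations, under any sampling scheme. The cost in Theorem 4 does not depend on $\Delta$.

**No-limit One-Card Poker.** Deal two distinct cards from a deck of $D$, and allow any finite menu of bets and raises. The stake $b=|u|$ depends only on the betting. Label the cards in binary. Ordered pairs of distinct cards split into rectangles according to their common prefix and the next bit, and each card lies in $O(\log D)$ rectangles. A sequence is its owner's last in at most two betting lines, so $\omega=O(\log D)$. Theorem 2 gives time $\tilde O(N/\epsilon^2)$, although $|H|$ is of order $DN$. The loss to any opponent is at most $\epsilon$ times the average sum that changes hands, plus $\delta$.

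**Pursuit and evasion.** Pay the evader 1 for avoiding capture until the horizon, and 0 otherwise. To reach relative accuracy $\epsilon$, the additive bounds call for order $N/(\epsilon v)^2$ plays. The cost in Theorem 4 does not depend on $v$.

**A bandit.** Let player 1 pick an action, after which chance picks one of very many outcomes with utility 0 or 1. Take $b=1$ and $\delta=\epsilon$. Finding a safe strategy is then the problem of finding a nearly best arm, which needs $\Omega(N/\epsilon^2)$ samples [22]. So the number of utilities examined in Theorem 1 is optimal in the worst case, up to logarithms.

## 6 Conclusion

We showed that the error of Monte Carlo equilibrium computation need not scale with the range of the utilities. Sampling each outcome in proportion to its stake, measured in a unit private to each sequence, gives an error proportional to the expected stake. The cost matches, up to logarithms, what was already necessary for an error proportional to the range.

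Three questions remain. First, can the factor $\log(\Delta/\delta)$ be removed for utilities of both signs? Second, can Theorems 1 and 3 be combined into a bound of $\tilde O(|H|+\sqrt{|H|N}/\epsilon)$, as is possible for additive error in matrix games [8]? Third, our sampler needs the stakes and controls both players. It would be useful to know how much of the guarantee survives when only a forward simulator is available.

## A Appendix

Section A.1 gives the algorithm in detail, and Section A.2 collects elementary facts. We then analyze sampling in symmetric games (A.3), add side constraints (A.4), and treat the deterministic variant (A.5). Theorems 1–3 are proved in A.6, Theorem 4 in A.7, and Theorem 5 in A.8.

### A.1 The Sampling Algorithm

**Algorithm 1** Stake-weighted sampling, with the parameters in (4)

1. Set $R_j\leftarrow0$, $V_j\leftarrow1$ and $X_j\leftarrow0$ for all $j$.
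2. While $\max_jV_j<U$:
   - Let $x$, $c$, $\tau$ and $q$ be given by (5) and (6).
   - Set $X\leftarrow X+\tau x$.
   - Draw $(j,k)$ from $q$, and sample $\xi$ at $(j,k)$.
   - Set $R_j\leftarrow R_j+c_j(\xi-\rho)$ and $V_j\leftarrow V_j+c_j$.
3. Return $X/\|X\|_1$.

**Lemma 2** *Let $B$ have $m$ nonzero entries. Algorithm 1 keeps every $V_j\le2U$, stops after $O(nL^2/\epsilon^2)$ iterations, and can be run in time $O\big((mL+nL^2/\epsilon^2)\log 2n\big)$.*

**Proof:** We have $\beta V_j/2<c_j\le\beta V_j$. An update therefore multiplies $V_j$ by a factor between $e^{\beta/4}$ and 2. So $V_j\le2U$, and row $j$ is drawn at most $4\ln(2U)/\beta=O(L^2/\epsilon^2)$ times.

For each column $k$, keep a balanced tree of partial sums of the nonzero numbers $B_{jk}/c_j$, with total $C_k$. Keep one more such tree over the products $x_kC_k$. Its total is $1/\tau$. We draw $k$ from this tree and then $j$ from the tree of column $k$, in time $O(\log2n)$.

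An iteration changes one weight, which costs $O(\log2n)$. When $c_j$ changes we update every entry of row $j$. This happens $O(L)$ times per row, for a total of $O(mL\log2n)$.

Finally, keep the running sum of $\tau$ as a clock. Update $X_j$ only when $x_j$ is about to change, and once at the end, using the clock time elapsed since its last update. These are the markers used for averaging in [1, Algorithm 1]. Here they give the exact average. ■

### A.2 Preliminaries

We use three inequalities:

$$x(1-\ln x)\le Lx+e^{-L}\qquad(x>0), \tag{7}$$

$$\frac{1+5\alpha}{1-5\alpha}\le e^{11\alpha}\quad(0\le\alpha\le\tfrac1{100}),\qquad\quad |e^t-1|\le\frac\epsilon8\quad(|t|\le0.11\,\epsilon,\ \epsilon\le1). \tag{8}$$

Inequality (7) holds because $x(1-L-\ln x)$ is maximized at $x=e^{-L}$. The two in (8) follow from convexity and a check at the endpoint.

**Lemma 3** *Let $Y_t\in[-1,1]$ be adapted, let $T$ be a bounded stopping time, and let $0<\rho\le1/2$. With probability at least $1-e^{-L}$,*

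$$\sum_{t\le T}\mathbf E_{t-1}[Y_t]\le\sum_{t\le T}Y_t+\rho\sum_{t\le T}|Y_t|+\frac L\rho.$$

**Proof:** For $|a|\le1/2$ we have $e^{-a-a^2}\le1-a$. Hence

$$\mathbf E_{t-1}\big[e^{-\rho Y_t-\rho^2Y_t^2}\big]\le e^{-\rho\,\mathbf E_{t-1}[Y_t]}.$$

So $\exp\sum_t(\rho\,\mathbf E_{t-1}[Y_t]-\rho Y_t-\rho^2Y_t^2)$ is a supermartingale starting at 1. Apply Markov's inequality at time $T$, and use $Y_t^2\le|Y_t|$. ■

### A.3 General Sampling Bound

**Theorem 6** *With probability at least $1-p$, Algorithm 1 returns an $(\epsilon,\delta)$-solution.*

**Proof:** We first bound the sampled regrets, and then compare them with the true ones.

*The sampled regrets.* Consider one update of a row, and drop its index. Let $\theta=R/V$. Both $\theta$ and $\xi-\rho$ lie in $[-1-\rho,1-\rho]$, since $\theta$ is a weighted average of 0 and earlier values of $\xi-\rho$. After the update, $V'=V+c$ and $x'=xe^a$, where

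$$a=\kappa\,\frac{c}{V'}\,(\xi-\rho-\theta),\qquad |a|\le2\kappa\beta\le1.$$

We use $e^a\le1+a+a^2$, together with $\kappa\theta=\ln x$ and $c/V'\le\beta$. This gives

$$V'x'-Vx\le cx\,\big(1-\ln x+\kappa\xi-\kappa\rho+4\kappa^2\beta\big).$$

By (4), $\kappa\rho=2L$ and $4\kappa^2\beta=L$. So (7) yields

$$V'x'-Vx\le\kappa\,c\,x\,\xi+e^{-L}c. \tag{9}$$

Define the potential

$$\Psi=\sum_j\big(V_jx_j+e^{-L}(2U-V_j)\big).$$

All its terms are nonnegative by Lemma 2, and initially $\Psi\le2n$. By (9) and Lemma 1, its expected change in an iteration is at most

$$\kappa\sum_jx_j\,\mathbf E[\chi_jc_j\xi]=\kappa\tau\,x^\top Sx=0.$$

The number of iterations $T$ is a bounded stopping time. By Markov's inequality, the final $\Psi$ is at most $e^L$, except with probability $2ne^{-L}\le p/2$. Since $V_j\ge1$, we then have $x_j\le e^L$ for every $j$, that is,

$$R_j\le\rho V_j/2. \tag{10}$$

*The true regrets.* Let $c_j^t$ be the chip size at the start of iteration $t$. For each row $j$ and each integer $0\le h\le\log_2U$, apply Lemma 3 to

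$$Y_t=\mathbf 1\{c_j^t\le\beta2^h\}\;\frac{\chi_j^t\,c_j^t\,\xi_t}{\beta2^h},$$

and also to the same sequence with $\xi_t$ replaced by $-1$. These are at most $2nU$ applications, so all of them hold except with probability $p/2$.

Fix $j$, and take the $h$ with $\beta2^h=c_j^T$. Chip sizes never decrease, so the indicator is always 1. Also $2^h\le V_j$, so $\beta2^hL/\rho\le\rho V_j/16$. The updates give

$$\sum_t\chi_j^tc_j^t=V_j-1,\qquad \sum_t\chi_j^tc_j^t\xi_t=R_j+\rho(V_j-1).$$

By Lemma 1 and (10), the two applications of Lemma 3 now read

$$(SX)_j\le R_j+\left(2+\tfrac1{16}\right)\rho V_j\le3\rho V_j,$$

$$(BX)_j+1\ge\left(1-\tfrac{17}{16}\rho\right)V_j\ge\tfrac23V_j.$$

Together they give $(SX)_j\le\epsilon(BX)_j+1$. Some row ends with $V_j\ge U$, and $B\le1$, so $\|X\|_1\ge(BX)_j\ge\frac23U-1\ge1/\delta$. Dividing by $\|X\|_1$ gives (3). ■

### A.4 Side Constraints

**Lemma 4** *Let $(S,B)$ be an instance, let $E$ be a matrix with $|E|\le1$, and let $\mathcal K=\{x\ge0:Ex\le0\}$. Let $0<\alpha\le1/3$ and $\nu,\delta\in(0,1]$. Suppose $\mathcal K$ contains a probability vector $x^\circ$ with $|E|x^\circ\ge\nu\mathbf 1$. Put $C=3\alpha|E|-E$ and*

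$$S'=\frac12\begin{pmatrix}S&C^\top\\-C&0\end{pmatrix},\qquad B'=\frac12\begin{pmatrix}B&2|E|^\top\\2|E|&0\end{pmatrix}.$$

*Then $(S',B')$ is an instance. If $(y,\lambda)$ is an $(\alpha,\alpha\nu\delta/12)$-solution of it, then $y\ne0$, and $\bar x=y/\|y\|_1$ satisfies*

$$E\bar x\le5\alpha|E|\bar x+\delta\mathbf 1, \tag{11}$$

$$x^\top(S-\alpha B)\bar x\le\delta\|x\|_1\qquad\text{for all }x\in\mathcal K. \tag{12}$$

**Proof:** The pair is an instance because $|C|\le2|E|$. Let $\delta_1=\alpha\nu\delta/6$. The two blocks of (3) say that

$$(S-\alpha B)y+(\alpha|E|-E)^\top\lambda\le\delta_1\mathbf 1,\qquad Ey\le5\alpha|E|y+\delta_1\mathbf 1.$$

Multiply the first by $x\in\mathcal K$. Since $\lambda^\top Ex\le0$,

$$x^\top(S-\alpha B)y+\alpha\,\lambda^\top|E|x\le\delta_1\|x\|_1. \tag{13}$$

Taking $x=x^\circ$ gives $\alpha\nu(1-\|y\|_1)\le\delta_1+2\|y\|_1$. Hence $\|y\|_1\ge\alpha\nu/6=\delta_1/\delta$. Dividing the second block by $\|y\|_1$ gives (11). Dropping the nonnegative term in $\lambda$ from (13), and dividing by $\|y\|_1$, gives (12). ■

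### A.5 General Deterministic Bound

In this section $S$ is given explicitly, and we use the parameters (4) with $p=1$. For a piecewise continuous curve $\tilde x(t)\ge0$, define

$$X(t)=\int_0^t\tilde x,\qquad R=(S-\rho B)X,\qquad V=\mathbf 1+BX,\qquad x_j=\exp(\kappa R_j/V_j).$$

**Lemma 5** *Suppose $|x-\tilde x|\le\frac\rho2x$ on $[0,T]$, and $U\le\max_jV_j(T)\le2U$. Then $X(T)/\|X(T)\|_1$ is an $(\epsilon,\delta)$-solution.*

**Proof:** By (7) and $\kappa\rho=2L$,

$$\frac{d}{dt}(V_jx_j)=\kappa x_j\dot R_j+x_j(1-\ln x_j)\dot V_j\le\kappa x_j(S\tilde x)_j-Lx_j(B\tilde x)_j+e^{-L}\dot V_j.$$

By skew-symmetry, $\kappa x^\top S\tilde x=\kappa(x-\tilde x)^\top S\tilde x\le Lx^\top B\tilde x$. Summing over $j$ and integrating gives $\sum_jV_jx_j\le n+2nUe^{-L}\le e^L$ at time $T$.

So (10) holds, and $(SX)_j\le\frac32\rho V_j\le\epsilon(BX)_j+1$. Finally, $\|X\|_1\ge U-1\ge1/\delta$. ■

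**Lemma 6** *Fix $d\ge1$, and suppose every row of $B$ has at most seven nonzero entries. An $(\epsilon,\delta)$-solution can be computed deterministically in time $O(nL^2\epsilon^{-1-1/d}\log2n)$.*

**Proof:** Constants in this proof depend only on $d$. Let

$$F(a,w)=\exp\Big(\frac{a}{1+w/\kappa}\Big),$$

and let $P$ be its Taylor polynomial of total degree $d$ at the origin. Since $\kappa\ge1$, $F$ is holomorphic, with $1/e\le|F|\le e$, for complex $|a|,|w|\le1/2$. By Cauchy's estimates there is a constant $C_0\ge1$ such that, on the real square $[-\frac14,\frac14]^2$, $P$ is $C_0$-Lipschitz in the $\ell_1$ norm and

$$|F-P|\le C_0(|a|+|w|)^{d+1}.$$

Put $\eta=\rho^{1/(d+1)}/C_1$, for a sufficiently large constant $C_1$. In particular, $\gamma:=3C_0\eta\le1/8$.

*The curve.* Each coordinate divides time into its own windows, the first starting at 0. Let $t_j$ be the start of the current window of $j$, and let $\theta_j=R_j(t_j)/V_j(t_j)$. For a curve $y$, define

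$$a_j[y](t)=\frac{\kappa}{V_j(t_j)}\int_{t_j}^t\big((S-(\rho+\theta_j)B)y\big)_j,\qquad w_j[y](t)=\frac{\kappa}{V_j(t_j)}\int_{t_j}^t(By)_j.$$

Define successive approximations by

$$y_j^0(t)=x_j(t_j),\qquad y_j^{l+1}=y_j^0\cdot P\big(a_j[y^l],w_j[y^l]\big),$$

and let $\tilde x=y^d$. The window of $j$ closes, and its next one opens, when $w_j[y^0]$ reaches $\eta$. Between consecutive closings $y^0$ is constant, so this defines every $y^l$ from the past by recursion on $l$. Substituting into the definition of $x_j$ gives the identity

$$x_j=y_j^0\cdot F\big(a_j[\tilde x],w_j[\tilde x]\big). \tag{14}$$

*Accuracy.* We argue by induction over closings, assuming that $\tilde x\ge0$ up to the most recent one. Then

$$\rho+\theta_j=\frac{(SX(t_j))_j+\rho}{(BX(t_j))_j+1}\in[-1,1].$$

Hence any curve with $|y|\le\lambda y^0$ so far has $|a_j[y]|+|w_j[y]|\le3\lambda\eta$.

Set $y^{-1}=0$, which is consistent with the recursion because $P(0,0)=1$. We claim that $|y^l-y^{l-1}|\le\gamma^ly^0$ for all $l\ge0$. This is clear for $l=0$. Suppose it holds up to $l$. Then $y^0,\dots,y^l$ all lie between $y^0/2$ and $3y^0/2$, so their arguments lie in the square. The maps $a_j$ and $w_j$ are linear, so

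$$|y^{l+1}-y^l|\le C_0\cdot3\gamma^l\eta\,y^0=\gamma^{l+1}y^0.$$

This proves the claim, and it shows that $\tilde x$ stays positive until the next closing.

By (14), $x\ge y^0/e$ and

$$|x-\tilde x|\le|x-y^{d+1}|+|y^{d+1}-y^d|\le\big(C_0(5\eta)^{d+1}+\gamma^{d+1}\big)y^0\le\tfrac\rho2x,$$

where the last step holds once $C_1$ is large enough.

*Cost.* Stop when a window closes with $V_j\ge U$. Within a window, $V_j$ is multiplied by $1+w_j[\tilde x]/\kappa\le2$, so Lemma 5 applies at that time. Over a complete window this factor is at least $1+\eta/(2\kappa)$. Since $B\ne0$ and $y^0>0$, there is always a next closing. The process therefore stops after $O(n\kappa L/\eta)=O(nL^2\epsilon^{-1-1/d})$ closings.

Between closings, the functions $y_j^l$, $a_j[y^l]$, $w_j[y^l]$ for $l\le d$, and $X_j$, are polynomials in $t$ of bounded degree. We store their coefficients. A closing at $j$ changes them only within distance $d+1$ of $j$ in the graph of $B$, which contains a bounded number of coordinates. Each closing time solves a linear equation, and we keep these times in a heap. A closing thus costs $O(\log2n)$. ■

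**Theorem 7** *Fix $d\ge1$. For any instance in which $B$ has $m$ nonzero entries, an $(\epsilon,\delta)$-solution can be computed deterministically in time $(m+n)\,\epsilon^{-1-1/d}\,\mathrm{polylog}\frac{2n}{\epsilon\delta}$.*

**Proof:** We reduce the degree by copying variables. For each $j$, build a balanced binary tree $\mathcal T_j$ with a leaf $(j,k)$ for every $k$ such that $B_{jk}>0$. If there is no such $k$, use a single node. Each tree has at most $2n$ nodes, and there are $n_1\le2m+n$ nodes in all.

Give each node a variable. Place $S_{jk}$ and $B_{jk}$ in row $(j,k)$ and column $(k,j)$ of a new instance. Let $E$ express, with two rows per tree edge, that the variables at the ends of the edge are equal. Set

$$\alpha=\frac{\epsilon}{100(\lceil\log_2n\rceil+1)},\qquad \delta'=\frac{\alpha\delta}{12n^2}.$$

Apply Lemma 4 with $\delta'$ in place of $\delta$, with $x^\circ$ uniform, and with $\nu=1/n_1$. Its matrix $B'$ has at most seven nonzero entries per row, so Lemma 6 solves it in the stated time. Let $\bar x$ be the result, and let $y=\bar x+(\delta'/\alpha)\mathbf 1$.

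By (11), $|Ey|\le5\alpha|E|y$. Let $x_j$ be the value of $y$ at the root of $\mathcal T_j$. By (8), every value in $\mathcal T_j$ differs from $x_j$ by at most $\epsilon x_j/8$.

The indicator vector of $\mathcal T_j$ lies in $\mathcal K$, so (12) gives

$$\sum_k(S_{jk}-\alpha B_{jk})\,y_{(k,j)}\le2n\delta'+n\delta'/\alpha\le3n\delta'/\alpha.$$

Replacing $y_{(k,j)}$ by $x_k$, we obtain $(Sx)_j\le(2\alpha+\epsilon/8)(Bx)_j+3n\delta'/\alpha$. Since $1\le\|y\|_1\le4n\|x\|_1$, the vector $x/\|x\|_1$ satisfies (3). ■

### A.6 Extensive Games

Let $N(s)$ be the number of sequences that extend $s$, counting $s$ itself. Let $N(I)=\sum_aN(Ia)$. The **balanced profile** is $\sigma^\circ(a|I)=N(Ia)/N(I)$; compare [4, 5]. Since $N(I)\le N(s(I))$, induction gives

$$x_s^{\sigma^\circ}\ge N(s)/N\ge1/N. \tag{15}$$

#### A.6.1 Rounding to a Plan

For each sequence $s$, among the information sets with $s(I)=s$, call one with the largest $N(I)$ **heavy** and the others **light**. A light set has $N(I)\le N(s(I))/2$. So at most $\log_2N$ light sets precede any sequence.

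Form a forest on the sequences by making $Ia$ a child of $s(I)$ whenever $I$ is heavy. List its leaves in depth-first order. The leaves below $s$ then form an interval $D(s)$, and every plan satisfies $x_s=\sum_{s'\in D(s)}x_{s'}$.

Build a balanced binary tree over this list, and identify each of its at most $2N$ nodes with an interval $J$. Each $D(s)$ is the disjoint union of a family $\mathcal J(s)$ of $O(\log N)$ such intervals. Introduce a variable $x_J$ for every node, and impose the equations

$$x_{s(I)}=\sum_{a\in A(I)}x_{Ia},\qquad x_J=\sum_{s'\in J}x_{s'},\qquad x_s=\sum_{J\in\mathcal J(s)}x_J \tag{16}$$

for all $I$, $J$ and $s$. This system has $O(N)$ variables, $O(N)$ equations and $O(N\log N)$ terms. Every plan $x^\sigma$ extends to a solution, which we denote by the same symbol. The extension satisfies $\|x^\sigma\|_1\le3N^2$.

**Lemma 7** *Let $y>0$, and suppose the two sides of each equation in (16) agree within a factor $e^\gamma$ at $y$. Let $\ell=5+5\log_2N$. In time $O(N)$ we can find a profile $\sigma$ such that $y/y_\varnothing$ and $x^\sigma$ agree within a factor $e^{\ell\gamma}$ in every coordinate.*

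**Proof:** Put $w_s=\sum_{s'\in D(s)}y_{s'}$ and $w_I=\sum_aw_{Ia}$, and let $\sigma(a|I)=w_{Ia}/w_I$. By the last two equations in (16), $w_s$ and $y_s$ agree within $e^{2\gamma}$. By the first, $w_I$ and $w_{s(I)}$ agree within $e^{5\gamma}$. If $I$ is heavy, they are exactly equal. Now

$$x_s^\sigma=\frac{w_s}{w_\varnothing}\prod_I\frac{w_{s(I)}}{w_I},$$

where the product is over the information sets leading to $s$. At most $\log_2N$ factors of the product differ from 1. So $x_s^\sigma$ and $y_s/y_\varnothing$ agree within $e^{(\ell-1)\gamma}$. The coordinates $x_J$ lose one more factor $e^\gamma$. ■

#### A.6.2 Proofs of Theorems 1–3

We compute a safe strategy for player 1, with failure probability $p/2$. Exchanging the players gives one for player 2.

*The instance.* Rescale $u$, $b$ and $\delta$ so that $\Delta=1/4$. Let $\hat u=u+\frac\epsilon2b$, and put

$$S=A^{\hat u}-(A^{\hat u})^\top,\qquad B=2\big(A^b+(A^b)^\top\big),$$

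with zero rows and columns for the variables $x_J$. This is an instance. Let $E$ contain each equation of (16) and its negative. Then $\mathcal K$ contains every plan, and (15) gives $|E|x^{\sigma^\circ}\ge\mathbf 1/N$. Set

$$\alpha=\frac{\epsilon}{100\,\ell},\qquad \nu=\frac1{3N^3},\qquad \delta'=\frac{\alpha\delta}{16N^5}.$$

Apply Lemma 4 with $\delta'$ in place of $\delta$, and with $x^\circ$ the normalization of $x^{\sigma^\circ}$. Let $\bar x$ be the result.

*Rounding.* Put $y=\bar x+(N\delta'/\alpha)\,x^{\sigma^\circ}$. Then $y>0$, and (11) gives $|Ey|\le5\alpha|E|y$. By (8), Lemma 7 applies with $\gamma=11\alpha$. It gives a profile $\sigma$ with

$$\big|\,y/y_\varnothing-x^\sigma\big|\le\tfrac\epsilon8\,x^\sigma. \tag{17}$$

Since $\|y\|_1\ge1$, it follows that $y_\varnothing\ge1/(4N^2)$.

*Safety.* Let $\sigma'$ be any profile, and let $x=x^{\sigma'}$. The matrix $S$ is supported on sequences, where plans are at most 1, so $x^\top Sx^{\sigma^\circ}\le N^2$. With (12), this gives

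$$x^\top(S-\alpha B)\frac{y}{y_\varnothing}\le4N^2\Big(3N^2\delta'+\frac{N^3\delta'}{\alpha}\Big)\le\delta.$$

By (17) and $|S|\le B$,

$$x^\top Sx^\sigma\le\delta+\Big(2\alpha+\frac\epsilon8\Big)x^\top Bx^\sigma\le\delta+\frac\epsilon4\,x^\top Bx^\sigma.$$

By (1), this says

$$\hat u(\sigma_1',\sigma_2)-\hat u(\sigma_1,\sigma_2')\le\delta+\frac\epsilon2\big(b(\sigma_1',\sigma_2)+b(\sigma_1,\sigma_2')\big).$$

The terms in $b(\sigma_1',\sigma_2)$ cancel, leaving

$$u(\sigma_1,\sigma_2')\ge u(\sigma_1',\sigma_2)-\epsilon\,b(\sigma_1,\sigma_2')-\delta.$$

Take $\sigma_1'$ to be an equilibrium strategy, so that $u(\sigma_1',\sigma_2)\ge v$. Since $\sigma_2'$ is arbitrary, $\sigma_1$ is $(\epsilon,\delta)$-safe.

*Cost.* The instance $(S',B')$ has dimension $O(N)$ and $O(|H|+N\log N)$ nonzero entries. It must be solved to relative accuracy $\alpha=\Theta(\epsilon/\log N)$, and its parameter $L$ is $O(\Lambda)$. Theorem 7 now gives Theorem 3.

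For Theorem 1 we must sample the entries of $S$. At $(j,k)$, list the histories with $(s_1(z),s_2(z))=(j,k)$ with sign $+$, and those with $(s_2(z),s_1(z))=(j,k)$ with sign $-$. Draw one with probability $2\pi_c(z)b(z)/B_{jk}$, and return $\pm\hat u(z)/(2b(z))$. This lies in $[-1,1]$ and has mean $S_{jk}/B_{jk}$. With alias tables built in time $O(|H|)$, it takes constant time and examines one utility. The other entries of $S'$ are known exactly. Theorem 6 and Lemma 2 give Theorem 1.

For Theorem 2 we change only the sampler. On the payoff block, $B_{jk}x_k/c_j$ is twice the sum over $g$ of the products

$$\frac{\phi_{g,j}}{c_j}\cdot\psi_{g,k}x_k\qquad\text{and}\qquad\frac{\psi_{g,j}}{c_j}\cdot\phi_{g,k}x_k.$$

Keep a tree of partial sums for each factor, and one tree over the products of their totals. To sample, draw a product and then draw $j$ and $k$ independently from its two factors. An iteration changes $x_j$ and $c_j$ for one $j$, which affects $O(\omega)$ trees. The $O(N\log N)$ constraint entries are handled as in Lemma 2, and we choose between the two samplers in proportion to their total weights in (6). ■

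### A.7 Nonnegative Utilities

We prove Theorem 4 by reducing the range to a polynomial.

One best-response computation gives $v_0=\min_{\sigma_2}u(\sigma_1^\circ,\sigma_2)$. By (15) and $u\ge0$, we have $u(\sigma_1,\sigma_2)\le N\,u(\sigma_1^\circ,\sigma_2)$ for every profile. Hence $v_0\le v\le Nv_0$. If $v_0=0$, the best response and any strategy of player 1 form an exact equilibrium. Otherwise set

$$\eta=\epsilon/5,\qquad \Delta=N^2v_0/\eta,\qquad \delta=\eta v_0.$$

Call a sequence *forbidden* if its column of $A^u$ has an entry above $\Delta$. Call a pure strategy of player 2 *admissible* if it plays no forbidden sequence. By (15), an inadmissible strategy concedes at least $\Delta/N\ge v/\eta$ to $\sigma_1^\circ$. So an optimal mixed strategy of player 2 gives inadmissible strategies total probability at most $\eta$. Conditioned on admissibility, it concedes at most $v/(1-\eta)$ to any strategy.

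Working from the bottom up, delete every sequence of player 2 that is forbidden, or that is the parent of one of that player's information sets whose actions have all been deleted. The pure strategies that play no deleted sequence are exactly the admissible ones. In particular, $\varnothing$ survives. The remaining game has value $v'\in[v,v/(1-\eta)]$, and its matrix entries are at most $\Delta$.

Compute $(\eta,\delta)$-safe strategies in this game with $b=u$, by Theorem 1 or Theorem 3. Since $\Delta/\delta=N^2/\eta^2$, the cost is as claimed. By (2), player 2's strategy concedes at most

$$\frac{v'+\delta}{1-\eta}\le\frac{1/(1-\eta)+\eta}{1-\eta}\,v\le(1+5\eta)v.$$

Player 1's strategy, extended arbitrarily to the original game, earns at least $(v'-\delta)/(1+\eta)\ge(1-2\eta)v$ against every admissible strategy. Mix it with $\sigma_1^\circ$, giving the latter probability $\eta$; this amounts to averaging the two plans. The mixture earns at least $(1-3\eta)v$ against admissible strategies, and at least $v$ against the others. ■

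### A.8 Linear Programs

We prove Theorem 5. Rescale the data and $\delta$ so that $\Delta=1/2$. Obtain $g'$ from $g$ by replacing every entry of absolute value below $\delta/4$ with $\delta/4$. Then

$$g\le g'\le g+\tfrac\delta2\mathbf 1,\qquad \tfrac\delta4\mathbf 1\le|g'|\le|g|+\tfrac\delta4\mathbf 1.$$

Put $\alpha=\epsilon/20$, $\delta'=\delta/(16r^2)$ and $\hat f=f+2\alpha|f|$. On the variables $(y,t)$, define

$$S=\begin{pmatrix}0&\hat f\\-\hat f^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}0&2|f|\\2|f|^\top&0\end{pmatrix},\qquad E=\begin{pmatrix}G&-g'\\\mathbf 1^\top/r&-1\end{pmatrix}.$$

The point $(x^*,1)$ lies in $\mathcal K$ and has $\ell_1$ norm at most $2r$. Its normalization satisfies the hypothesis of Lemma 4 with $\nu=\delta/(8r)$. Apply that lemma with $\delta'$ in place of $\delta$, solving its instance by Theorem 6 or Theorem 7. Let $(y,t)$ be the resulting probability vector.

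The last row of (11) gives $\frac34(1-t)\le\frac54rt+\frac14$, so $t\ge1/(4r)$. Let $x=y/t$. The other rows of (11) give

$$Gx\le g'+5\alpha(|G|x+|g'|)+4r\delta'\mathbf 1\le g+\epsilon(|G|x+|g|)+\delta\mathbf 1.$$

Inequality (12) at $(x^*,1)$ reads

$$t\,f^\top x^*-(f+4\alpha|f|)^\top y\le2r\delta'.$$

Dividing by $t$ gives $f^\top x+\epsilon|f|^\top x\ge f^\top x^*-\delta$. The instance has dimension $O(n)$ and $O(m+n)$ nonzero entries, so Lemma 2 and Theorem 7 give the running times. ■
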